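# Limits on the accuracy of Asimov formulae for likelihood-based tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the distribution of the profile likelihood ratio can be found from fits to Asimov data sets. We consider regular Poisson models with a fixed number of parameters, sample size $N$, and true values within $O(N^{-1/2})$ of the tested hypothesis. The best possible errors are of order $N^{-1}$ under an alternative, $N^{-3/2}$ for a one-sided $p$-value and $N^{-2}$ for a two-sided one. If the first $m$ cumulants of the log-likelihood are supplied, these become $N^{-m}$, $N^{-m-1/2}$ and $N^{-m-1}$. The orders are attained for smooth averages and, for continuous data, for distribution functions. Explicit pairs of experiments show that none can be improved. For continuous data without nuisance parameters, changing to another smooth statistic can reduce the error in the size of an Asimov-based one-sided test to order $N^{-2}$, and no further.

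## 1 Introduction

Searches in particle physics are commonly planned and interpreted with the formulae of Cowan, Cranmer, Gross and Vitells [1]. These replace an ensemble of simulated experiments by a fit to the Asimov data set, in which each count equals its expectation. They rest on the approximations of Wilks and Wald [2], and in general have an error of order $N^{-1/2}$.

Reference [1] conjectures that the Asimov fit captures some higher-order terms as well. Fits are much cheaper than simulation, so one would like to know how far this can be taken. Suppose that one may generate Asimov data at any parameter point, scan the resulting likelihood, and combine all the results in any way. In this paper we find the accuracy that can then be reached. We do the same when the first $m$ cumulants of the log-likelihood are available, the Asimov likelihood being the case $m=1$. Under the conditions of Sec. 2, the orders of the error are as follows.

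| Method | Under an alternative | One-sided $p$-value | Two-sided $p$-value |
|---|---|---|---|
| Formulae of Ref. [1] | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1}$ |
| Best use of all Asimov fits | $N^{-1}$ | $N^{-3/2}$ | $N^{-2}$ |
| Best use of $m$ cumulants | $N^{-m}$ | $N^{-m-1/2}$ | $N^{-m-1}$ |

Higher-order corrections have a long history. Lawley [3] expressed the Bartlett correction through derivatives of the expected log-likelihood, a function later studied as the expected likelihood yoke [4]. That the second row is attainable is implicit in this theory. The $r^*$ statistic [5] reaches order $N^{-3/2}$ using sample-space derivatives, which Skovgaard [6] approximates by covariances. Canonero and Cowan [7] have recently combined $r^*$ with Asimov data for counting experiments.

It is also known that statistical curvature affects power [8], that stopping rules affect higher-order $p$-values [9], and that the mean of a log-likelihood ratio does not fix its distribution (see, e.g., [10]). To our knowledge, the matching lower bounds, the orders for general $m$, and the result on alternative statistics are new.

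In Sec. 2 we define the models and the information that a formula may use. The attainable orders are derived in Sec. 3, and Sec. 4 gives a sensitivity formula of optimal order. Section 5 constructs the examples that prove the lower bounds. Other test statistics are treated in Sec. 6, and we conclude in Sec. 7.

## 2 Formalism of an Asimov calculation

Let events $x$ form a Poisson process with intensity $N\nu(x;\theta)$. For a histogram, $x$ labels the bin and integrals are sums. Control measurements are included among the events. The parameter $\theta=(\theta_0,\dots,\theta_{d-1})$ lies in a compact box. Here $\theta_0=\mu$ is the parameter of interest and the others are nuisance parameters. With $l=\ln\nu$ and $\nu_{\rm tot}=\int\nu\,dx$, the log-likelihood is

$$\ell(\theta)=\sum_{\rm events}l(x;\theta)-N\nu_{\rm tot}(\theta).$$

For the Asimov data generated at $\theta'$, one has $\ell(\theta')-\ell(\theta)=NK(\theta',\theta)$, where

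$$K(\theta',\theta)=\int\Big[\nu(x;\theta')\ln\frac{\nu(x;\theta')}{\nu(x;\theta)}-\nu(x;\theta')+\nu(x;\theta)\Big]dx. \tag{1}$$

Every estimate, covariance matrix and likelihood scan obtained from Asimov data is therefore determined by $K$ and $N$.

We call a model *regular* if it meets two conditions.

1. The intensity is positive and smooth in $\theta$. For all multi-indices $\alpha\ne0$ and all $p\ge1$,
$$\sup_{\theta',\theta}\int\nu(x;\theta')\big(1+|\partial^\alpha l(x;\theta)|^p\big)dx<\infty .$$
2. One has $K(\theta',\theta)>0$ for $\theta\neq\theta'$, and the Fisher information is positive definite.

The first condition permits the differentiations under the integral made below. It holds for any finite histogram with smooth positive means. All models in this paper are regular.

Fix an interior point $\theta^*$. Let $I$ be the Fisher information there for $N=1$, and put $l_\alpha=\partial^\alpha l(x;\theta^*)$. We call the model *continuous* if, for every $s$, the vector $X=(l_\alpha)_{1\le|\alpha|\le s}$ obeys Cramér's condition,

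$$\liminf_{|t|\to\infty}\int\nu(x;\theta^*)\,(1-\cos t\cdot X)\,dx>0, \tag{2}$$

with $t$ in the linear span of the support of $X$. We call it *fully continuous* if, in addition, this span is always the whole space.

An example of the latter is an unbinned fit $\nu=b+\sum_a\theta_as_a$ near $\theta^*=0$ in which the vector $(s_a/b)$ is bounded and has a density. The $l_\alpha$ are then multiples of distinct monomials in that vector. Adding a channel preserves full continuity, because the integrand in (2) is nonnegative.

### 2.1 Test statistic $r$

From the profile likelihood ratio $\lambda(\mu)$ we form

$$r={\rm sign}(\hat\mu-\mu)\sqrt{-2\ln\lambda(\mu)} .$$

As in Ref. [1], $\hat\mu$ may be negative. The statistics of that paper are $t_\mu=r^2$, $q_0=\max(r,0)^2$ and $q_\mu=\min(r,0)^2$.

Put $\epsilon=N^{-1/2}$. We take the true point and the tested value to be

$$\theta'=\theta^*+\epsilon h,\qquad \mu=\theta^*_0+\epsilon\delta,$$

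with $h$ and $\delta$ fixed, so that the expected significance stays finite. To first order, $r$ is Gaussian with unit variance and mean $\Delta=\Delta(I)$, where

$$\Delta(J)=(h_0-\delta)\big/\sqrt{(J^{-1})_{00}} .$$

The distribution needed for a $p$-value at $\theta^*$ is the case $h=0$, $\delta=0$, which we call the null.

A *smooth average* is $E[f(r)]$, where $f$ and all its derivatives are bounded. The standard Gaussian density and distribution function are written $\varphi$ and $\Phi$.

### 2.2 Asimov information of order $m$

Let $NC_j$ be the joint cumulant, under $\theta'$, of the $j$ variables $\ell(\theta^i)-\ell(\theta')$. Then $C_1=-K$, and for $j\ge2$

$$C_j(\theta';\theta^1,\dots,\theta^j)=\int\nu(x;\theta')\prod_{i=1}^j\big[l(x;\theta^i)-l(x;\theta')\big]dx. \tag{3}$$

Each of these is a single sum over an Asimov data set. A *formula of order $m$* is any approximation that depends on the model only through the functions $C_1,\dots,C_m$. No restriction is placed on how it uses them.

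## 3 Sampling distributions beyond the Wald approximation

Sections 3.1 to 3.3 establish an expansion of Edgeworth type. The methods are standard [11, 12], but we give the argument because we need the result in operator form. In Sec. 3.4 the operator is rearranged to show where each $C_j$ first enters.

### 3.1 Polynomial approximation to $r$

Fix a large integer $s$. In the local coordinate $v=(\theta-\theta^*)/\epsilon$, the derivatives of the log-likelihood are

$$Y_\alpha=\epsilon^{|\alpha|}\partial^\alpha\ell(\theta^*),\qquad 1\le|\alpha|\le s .$$

Let $U$ be the vector of first derivatives. Let $V$ collect the $Y_\alpha+I_\alpha$ with $|\alpha|=2$ and the $Y_\alpha$ with $|\alpha|\geq3$, where $I_\alpha$ is the corresponding entry of $I$. At $V=0$ the Taylor polynomial $\sum Y_\alpha v^\alpha/\alpha!$ equals $U\cdot v-\frac12v^TIv$.

For a strongly concave function with profile $\ell_p(v_0)$, the signed root is

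$$(\hat v_0-\delta)\Big[-2\int_0^1(1-t)\,\ell_p''\big(\hat v_0+t(\delta-\hat v_0)\big)dt\Big]^{1/2}. \tag{4}$$

Applied to the local maxima of the Taylor polynomial, this is smooth in $V$ near zero. Let $R(Y)$ be its expansion to degree $s$ in $V$. Implicit differentiation shows that $R$ is a polynomial in $Y$ whose coefficients depend only on $I$ and $\delta$. We claim that

$$r=R(Y)+O(\epsilon^{s/2-1}) \tag{5}$$

outside an event whose probability is smaller than any power of $\epsilon$.

To see this, put $\omega=\epsilon^{-1/2}$. By regularity and Sobolev's inequality, $\epsilon\sup_\theta|\partial^\alpha(\ell-E\ell)|$ has bounded moments of all orders for $\alpha\neq0$. We may therefore assume that it is at most $\omega$ for $1\le|\alpha|\le s+1$.

Then $[\ell-\ell(\theta^*)]/N$ tends to $-K(\theta^*,\cdot)$ in $C^2$. The unconditional and conditional maxima thus lie in a region of strong concavity, and hence at $|v|=O(\omega)$.

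Now divide $v$ by $\omega$ and $\ell$ by $\omega^2$. On a fixed ball, the rescaled function is within $O((\epsilon\omega)^{s-1})$ of its Taylor polynomial in $C^2$. Its third derivatives and the rescaled $U$ are bounded, and the rescaled $V$ is $O(\epsilon\omega)$. Equation (4) gives $r-R=O(\omega(\epsilon\omega)^{s-1})$, which is (5).

### 3.2 Expansion of smooth averages

For positive definite $J$, let $Y^J$ denote the derivatives in a Gaussian experiment with information $J$. That is, $U$ is Gaussian with mean $Jh$ and covariance $J$, the second derivatives are $-J$, and the higher ones vanish. The signed root in this experiment is

$$r_J=\frac{(J^{-1}U)_0-\delta}{\sqrt{(J^{-1})_{00}}}, \tag{6}$$

which is Gaussian with mean $\Delta(J)$ and unit variance.

Write $D_\alpha=\partial/\partial Y_\alpha$, with $D_\alpha=0$ for $|\alpha|>s$. As the sample accumulates from size $0$ to size $N$ at fixed $\epsilon$, the vector $Y$ has independent increments. Its generator is

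$$\mathcal AG(y)=\epsilon^{-2}\Big\{\int\nu(x;\theta')\big[G\big(y+(\epsilon^{|\alpha|}l_\alpha)_\alpha\big)-G(y)\big]dx-\sum_\alpha\epsilon^{|\alpha|}\partial^\alpha\nu_{\rm tot}(\theta^*)\,D_\alpha G(y)\Big\}.$$

Define a linear functional $\langle\cdot\rangle$ on formal polynomials in the $l_\alpha$ without constant term. A product of two or more factors is integrated against $\nu(x;\theta^*)$. For one factor, put

$$\langle l_\alpha\rangle=\int\nu(x;\theta^*)\,l_\alpha\,dx-\partial^\alpha\nu_{\rm tot}(\theta^*).$$

The Taylor series of the generator in $\epsilon$ is then

$$\mathcal A=\epsilon^{-2}\big\langle e^{H+\mathcal D}-e^{H}\big\rangle=\sum_{j\ge0}\epsilon^j\mathcal A_j,\qquad 
H=\sum_\alpha\epsilon^{|\alpha|}l_\alpha\frac{h^\alpha}{\alpha!},\quad \mathcal D=\sum_\alpha\epsilon^{|\alpha|}l_\alpha D_\alpha. \tag{7}$$

There is no term in $\epsilon^{-1}$, since $\langle l_\alpha\rangle=0$ for $|\alpha|=1$. The $\mathcal A_j$ are differential operators with constant coefficients, and $\mathcal A_0$ generates the Gaussian process that reaches $Y^I$ at time one.

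Suppose that $G$ and its derivatives grow at most polynomially. Let $X_t$ be the sum of independent processes run for time $t$ with $\mathcal A$ and for time $1-t$ with $\mathcal A_0$. Its moments are bounded uniformly in $t$ and $N$. Taylor's theorem and regularity give

$$\frac{d}{dt}E[G(X_t)]=\sum_{j=1}^{k-1}\epsilon^jE[\mathcal A_jG(X_t)]+O(\epsilon^k).$$

Integrating, and applying the same identity repeatedly to the terms on the right, we obtain

$$E[G(Y)]=E\big[e^{\mathcal A-\mathcal A_0}G(Y^I)\big]+O(\epsilon^k). \tag{8}$$

The exponential is a formal series, truncated before $\epsilon^k$. The error is controlled by finitely many derivatives of $G$, locally uniformly in $\theta^*$ and $h$.

With $G=f\circ R$ and $s$ large, Eqs. (5) and (8) expand every smooth average to any order. By Gaussian integration by parts, each coefficient is the integral of $f(z)$ against $\varphi(z-\Delta)$ times a polynomial.

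### 3.3 Distribution functions for continuous data

For a continuous model, the same expansion holds for $P(r\le z)$, uniformly in $z$.

To show this, put $W_\alpha=\epsilon\,\partial^\alpha(\ell-E\ell)(\theta^*)$. Then

$$R=\Delta+L(W)+\epsilon P_\epsilon(W),$$

where $L$ is a linear form that is nonzero on the span of $X$, and $P_\epsilon$ is a polynomial of bounded degree with bounded coefficients.

On this span, the integral in (2) is at least $c\min(|t|^2,1)$. It is nondegenerate at the origin, and any other zero would recur at all its integer multiples. The bound persists at $\theta'$ for large $N$. The characteristic function of $W$ is therefore at most $e^{-c\min(|t|^2,N)}$ in modulus, and its derivatives obey the same bound up to polynomial factors.

Add to $W$ independent Gaussian noise of size $\epsilon^k$ in the span. The resulting density has derivatives of every order bounded in $L^1$, uniformly in $N$. Cut it off smoothly at $|W|=\epsilon^{-\zeta}$ and renormalize. This changes the law by less than any power of $\epsilon$.

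For small $\zeta>0$, the derivative of $R$ in a fixed direction is bounded away from zero on the remaining region, and its higher derivatives are bounded there. Repeated integration by parts shows that the characteristic function of the modified $R$ is $O(|t|^{-j})$ for every $j$, uniformly in $N$.

Now apply (8) with $f(z)=(e^{itz}-1)/t$. The error is $O(\epsilon^k(1+|t|)^C)$ for some $C$. Since $|f'|\le1$, the modifications add only $O(\epsilon^k)$. We use this estimate for $|t|\le\epsilon^{-1/(C+1)}$ and the decay just proved for larger $|t|$. Fourier inversion gives an error $O(\epsilon^{k-1})$ in the distribution function.

The approximating density is bounded, so we may remove the noise and, by (5), return from $R$ to $r$. As $k$ is arbitrary, the claim follows. The same argument covers any polynomial in $(Y,\epsilon)$ that agrees with $R$ at $V=0$, $\epsilon=0$.

### 3.4 Terms fixed by the Asimov information

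Let $B_\gamma=\partial^\gamma\nu/\nu$ at $\theta^*$. As polynomials in the $l_\alpha$, these satisfy

$$\exp\sum_{\alpha\ne0} l_\alpha\frac{u^\alpha}{\alpha!}=\sum_\gamma B_\gamma\frac{u^\gamma}{\gamma!}.$$

The only linear term of $B_\gamma$ is $l_\gamma$, so $\langle B_\gamma\rangle=0$ for $\gamma\ne0$. These are Bartlett's identities, whose consequences at high orders were studied by Mykland [13]. Differentiating (1) and (3) gives, for nonzero $\alpha_i$,

$$\langle B_\gamma\,l_{\alpha_1}\cdots l_{\alpha_j}\rangle=\partial_{\theta'}^\gamma\partial_{\theta^1}^{\alpha_1}\cdots\partial_{\theta^j}^{\alpha_j}C_j, \tag{9}$$

with all arguments set to $\theta^*$.

Introduce the commuting operators

$$w_a=h_a+\frac{\partial}{\partial U_a},\qquad \mathcal L_\alpha=D_\alpha+\frac{h^\alpha-w^\alpha}{\alpha!}.$$

The purpose of this choice is that $\mathcal L_\alpha=0$ for $|\alpha|=1$. Hence

$$H+\mathcal D=\sum_{\alpha\neq0} l_\alpha\frac{(\epsilon w)^\alpha}{\alpha!}+\sum_{|\alpha|\ge2}\epsilon^{|\alpha|}l_\alpha\mathcal L_\alpha .$$

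Exponentiating and using $\langle B_\gamma\rangle=0$, we can rewrite (7) as

$$\mathcal A=\sum_{j\ge1}\frac{\epsilon^{-2}}{j!}\sum_\gamma\frac{(\epsilon w)^\gamma}{\gamma!}\Big\langle B_\gamma\Big(\sum_{|\alpha|\ge2}\epsilon^{|\alpha|}l_\alpha\mathcal L_\alpha\Big)^{j}\Big\rangle. \tag{10}$$

By (9), the $j$th term is determined by $C_j$. It begins at order $\epsilon^{2j-2}$, so each further cumulant supplies two more orders in $\epsilon$.

In particular, $\mathcal A_0=-\sum_{|\alpha|=2}I_\alpha\mathcal L_\alpha$, and likewise with any $J$ in place of $I$. It follows that

$$E[\mathcal L_\alpha G(Y^J)]=-\frac{\partial}{\partial J_\alpha}E[G(Y^J)],\qquad|\alpha|=2. \tag{11}$$

For derivatives of order at most $s$ at $J=I$, we may replace $R(Y^J)$ here by $r_J$.

We can now define a formula of order $m$. Keep the terms $j\le m$ of (10), insert them in (8) with $G=f\circ R$, and expand through $\epsilon^{2m+1}$. Write the result as $\int f\,dF^{(m)}$. *For every regular model and every $m\ge1$,*

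$$E[f(r)]-\int f\,dF^{(m)}=\begin{cases}O(N^{-m})&\text{for any }h,\delta,\\ O(N^{-m-1/2})&\text{under the null},\\ O(N^{-m-1})&\text{under the null, for even }f.\end{cases} \tag{12}$$

*For continuous models, the first two bounds hold uniformly for the distribution function of $r$, and the third for that of $t_\mu$.*

The first line holds because the omitted terms begin with

$$\frac{\epsilon^{2m}}{(m+1)!}\Big\langle\Big(\sum_{|\alpha|=2}l_\alpha\mathcal L_\alpha\Big)^{m+1}\Big\rangle .$$

By (11), this operator contributes derivatives of $E[f(r_J)]$ with respect to $J$. Under the null, $r_J$ is standard Gaussian for every $J$. The derivatives vanish, which gives the second line.

For the third line, consider the reflection $Y_\alpha\to(-1)^{|\alpha|}Y_\alpha$ under the null. It preserves the law of $Y^I$ and reverses the sign of $R$. It multiplies each term of order $\epsilon^i$ in (10) by $(-1)^i$. For even $f$, odd powers of $\epsilon$ are therefore absent from both the full and the truncated expansion.

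The statements about distribution functions now follow from Sec. 3.3.

## 4 Experimental sensitivity from two Asimov fits

For $m=1$ and $\Delta\ne0$, the first order in (12) is reached by a short formula. Let $Z_1$ be the value of $r$ for the Asimov data at $\theta'$, and let $\theta''$ be the conditional fit at the tested $\mu$. Then exchange the roles: generate Asimov data at $\theta''$, test $\mu'=\theta'_0$, and call the signed root $-Z_2$. In a search, $Z_1$ and $Z_2$ are Asimov significances for discovery and for exclusion.

Choose linear coordinates in which $I$ is the identity and $\theta_0$ is a positive multiple of $\mu$. *Up to an error $O(N^{-1})$, in the sense of (12), $r$ is Gaussian with*

$$\text{mean}=Z_1+\frac1{Z_1}-\frac1{Z_2}+\frac{\beta}{\sqrt N},\qquad\text{standard deviation}=\frac{Z_1}{Z_2}, \tag{13}$$

$$\beta=-\frac12\sum_{a\ge1}\langle B_{aa}l_0\rangle=\frac12\sum_{a\geq1}\frac{\partial^3K}{\partial\theta_a'^{\,2}\,\partial\theta_0}(\theta^*,\theta^*).$$

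In this section subscripts list coordinates. The term $\beta$ vanishes if the intensity is linear in the nuisance parameters at fixed $\mu$. The separation into a skewness term and a nuisance term is familiar from Ref. [14]. Equation (13) extracts the former from the two fits.

To derive it, we use the local uniformity in $\theta^*$ to move that point so that $\delta=0$. Put $\tau_{ijk}=\langle l_il_jl_k\rangle$, and sum repeated indices, with $a,b\ge1$. To first order in $V$,

$$R=U_0+\tfrac12V_{00}U_0+V_{0a}U_a+\tfrac16V_{000}U_0^2+\tfrac12V_{00a}U_0U_a+\tfrac12V_{0ab}U_aU_b .$$

In a Gaussian average, $w_k$ acts as multiplication by $U_k$. The terms of $\mathcal A_1$ in (7) that differentiate $V$ therefore amount to the substitutions

$$V_{ij}\to\epsilon\langle l_{ij}l_k\rangle U_k,\qquad V_{ijk}\to\epsilon\langle l_{ijk}\rangle .$$

The remaining terms shift the mean of $U$, add $\epsilon\tau_{ijk}h_k$ to its covariance, and give it third cumulants $\epsilon\tau_{ijk}$. Using $\langle B_{ijk}\rangle=0$, the substitutions turn $R$ into $U_0+\epsilon Q(U)$, where

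$$Q(U)=-\tfrac16\tau_{000}U_0^2-\tfrac12\tau_{00a}U_0U_a-\tfrac12\langle B_{ab}l_0\rangle U_aU_b .$$

For Asimov data $Y$ equals its mean, so $Z_1=E[U_0]+\epsilon Q(h)+O(\epsilon^2)$. Up to $O(\epsilon^2)$, the first three cumulants are thus

$$Z_1-\tfrac16\epsilon\tau_{000}+\epsilon\beta,\qquad 1+\tfrac13\epsilon\tau_{000}h_0,\qquad 0, \tag{14}$$

and the higher ones vanish to this order.

Expanding (1) gives, with $u=\theta'-\theta''$,

$$K(\theta',\theta'')-K(\theta'',\theta')=\tfrac16\tau_{ijk}u_iu_ju_k+O(|u|^4).$$

Here $u=\epsilon(h_0,0,\dots,0)+O(\epsilon^2)$. The second conditional fit lies within $O(\epsilon^2)$ of $\theta'$, so $Z_2^2=2NK(\theta'',\theta')+O(\epsilon^2)$. Hence

$$Z_1-Z_2=\tfrac16\epsilon\tau_{000}h_0^2+O(\epsilon^2),$$

and (14) becomes (13).

Equation (14) also gives a precise form to the conjecture of Ref. [1]. At order $N^{-1/2}$, the Asimov value $Z_1$ misses the centre of the distribution only by an offset that does not depend on the signal strength.

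## 5 Examples

We now show that no order in (12) can be improved. Start from any regular model. Choose a coordinate $c$ with $(I^{-1})_{0c}\neq0$. This may be $\mu$ itself, or any nuisance parameter whose estimator is correlated with $\hat\mu$. Put $\xi=\theta_c-\theta_c^*$, in units such that $|\xi|<1$ throughout the box. We add a control histogram for $\xi$ in two different ways.

### 5.1 Control measurements with identical Asimov information

Fix $\eta>0$, integers $m,M\ge1$, and $n\in\{0,1,2\}$. With $S=(g_1+g_2)/2$ and $T=(g_1-g_2)/2$, define

$$P_\pm(g_1,g_2)=\kappa\big[(S^M+1)^{m+1}S^n\pm(S^M-1)^{m+1}T^n\big],\qquad\kappa=\frac{\eta}{2^m[(m+1)M+2n]}. \tag{15}$$

Both polynomials have nonnegative coefficients, because each coefficient of the second product is bounded in modulus by the corresponding coefficient of the first.

Each nonzero monomial of $P_\pm$ defines one bin. Its mean is $N$ times the monomial evaluated at

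$$g_1=1+\xi,\qquad g_2=1-\xi .$$

On this line $S=1$, so the two histograms have the same total mean, independent of $\xi$.

One may think of an efficiency $(1+\xi)/2$, measured with events classified by their numbers of passed and failed trials. For example, $m=M=1$ and $n=0$ give $P_-=4\kappa S$ and $P_+=2\kappa(S^2+1)$. In the first case every event contains one trial. In the second, half of the events contain two and the rest none.

For each argument $\xi_i$ of $C_j$, define

$$\mathcal E_i=\ln\frac{1+\xi_i}{1+\xi'}\;g_1\frac{\partial}{\partial g_1}+\ln\frac{1-\xi_i}{1-\xi'}\;g_2\frac{\partial}{\partial g_2}.$$

This operator multiplies each monomial by the log-ratio of means in its bin. The histogram therefore contributes $\mathcal E_1\cdots\mathcal E_jP_\pm$ to $C_j$, evaluated at $g=(1+\xi',1-\xi')$. At that point $\mathcal E_iS=-k(\xi',\xi_i)$, where

$$k(\xi',\xi)=\frac{1+\xi'}2\ln\frac{1+\xi'}{1+\xi}+\frac{1-\xi'}2\ln\frac{1-\xi'}{1-\xi}.$$

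The difference $P_+-P_-$ vanishes to order $m+1$ along $S=1$. *The two complete models therefore have exactly the same functions $C_1,\dots,C_m$.* The first difference is

$$C^+_{m+1}-C^-_{m+1}=A\,(m+1)!\;\xi'^{\,n}\prod_{i=1}^{m+1}\big[-k(\xi',\xi_i)\big],\qquad A=2\kappa M^{m+1}. \tag{16}$$

The contribution of either histogram to $K$ is $\eta\,k(\xi',\xi)$, whatever the values of $m$, $M$ and $n$.

From now on $I$ includes this contribution. Adding $\eta$ to $I_{cc}$ multiplies $(I^{-1})_{0c}$ by a positive factor, so it remains nonzero.

### 5.2 Difference between the sampling distributions

We insert (16) into (10), using (9). In the term $j=m+1$, the difference vanishes unless $|\gamma|\ge n$. Since $\partial_\xi^2k(0,0)=1$, its leading part gives

$$\mathcal A^+-\mathcal A^-=A\,\epsilon^{2m+n}\,w_c^{\,n}(-\mathcal L_{cc})^{m+1}+O(\epsilon^{2m+n+1}). \tag{17}$$

Terms with $j\ge m+2$ are $O(\epsilon^{2m+2})$. They could affect (17) only for $n=2$, through $\langle l_{cc}^{m+2}\rangle$. But $l_{cc}$ is minus the degree of the monomial, so it acts as $-(g_1\partial_{g_1}+g_2\partial_{g_2})$. For $n=2$, every power of this operator annihilates $P_+-P_-$ at $(1,1)$, because that polynomial vanishes on $g_1=g_2$. Thus (17) holds in all three cases.

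Take $\Delta\neq0$ when $n=0$, and take the null when $n=1$ or $2$. Let $J(t)$ be $I$ with $t$ added to its $cc$ entry. Write $\Delta_t=\Delta(J(t))$ and $\psi_t=\partial r_{J(t)}/\partial U_c$. Equations (6), (8), (11) and (17) give

$$E_+[f(r)]-E_-[f(r)]=N^{-m-n/2}\int f\,d\Gamma_n+O\big(N^{-m-(n+1)/2}\big), \tag{18}$$

$$\Gamma_n(z)=A\,\frac{d^{m+1}}{dt^{m+1}}\Big[(-\psi_t)^n\,\Phi^{(n)}(z-\Delta_t)\Big]_{t=0}.$$

It remains to check that $\Gamma_n\neq0$. Let $a=(I^{-1})_{cc}$, let $\rho\ne0$ be the asymptotic correlation of $\hat\mu$ and $\hat\theta_c$, and put $b=(1-\rho^2)a$. Inverting the rank-one update of $I$ gives

$$\psi_t=\frac{\rho\sqrt a}{(1+at)^{1/2}(1+bt)^{1/2}},\qquad\frac{d\Delta_t}{dt}=\frac{\Delta\rho^2a}{2(1+at)^{1/2}(1+bt)^{3/2}}.$$

In any derivative of a product of such negative powers, all terms have the same sign. No derivative of $\psi_t$, $\psi_t^2$ or (for $\Delta\ne0$) $\Delta_t$ therefore vanishes at zero. It follows that $\int z\,d\Gamma_0\ne0$, and that $\Gamma_1$ and $\Gamma_2$ are nonzero multiples of $\varphi(z)$ and $z\varphi(z)$.

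### 5.3 Lower bounds

A formula of order $m$ must return the same answer for the two models. *For every sufficiently large $N$, its error in at least one of them is therefore at least a positive constant times*

$$N^{-m}\quad(n=0),\qquad N^{-m-1/2}\quad(n=1),\qquad N^{-m-1}\quad(n=2). \tag{19}$$

*These are the three cases of (12).*

Because $\Gamma_n$ is analytic and not constant, the function $f$ in (18) can have compact support on either side of zero. For $n=2$ it can instead be even. The bounds thus apply to $q_0$ and $q_\mu$ for $n=0,1$, and to $t_\mu$ for $n=2$. They also apply to the largest error in the distribution function, since

$$\Big|\int f\,d(F_+-F_-)\Big|\le\|f'\|_1\sup|F_+-F_-|.$$

The effect does not come from discreteness. If the starting model is fully continuous, so are both extensions, and (18) holds pointwise for their distribution functions. The $p$-values then differ at the stated orders for every threshold $z>0$.

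For $n=0$, the medians of $r$ in these continuous models differ by $-N^{-m}\Gamma_0(\Delta)/\varphi(0)$ to leading order. This coefficient is a polynomial in $\Delta$ with a nonzero linear term. For $m=1$ one finds

$${\rm med}_+[r]-{\rm med}_-[r]=-\frac{\eta M\,a^2\rho^2(4-3\rho^2)}{8N}\,\Delta+O(N^{-3/2}). \tag{20}$$

The order of the error in (13) is therefore optimal even for the median alone.

Finally, $A\to\infty$ as $M\to\infty$, while $K$ stays fixed. The Asimov likelihood does not even bound the coefficients of the terms that it leaves undetermined. This remains true however small the added information $\eta$ may be.

## 6 Alternative test statistics

One might try to avoid these limits by changing the statistic. We settle this for $m=1$ and continuous models without nuisance parameters. We work under the null, in units with $I=1$. Subscripts now denote orders of differentiation, and $J=-Y_2$.

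Call a statistic *smooth* if it can be approximated to any order, as in (5), by a polynomial in $(Y,\epsilon)$ with two properties:

- it reduces to $U$ at $V=0$, $\epsilon=0$;
- it depends on the model only through $K$.

This class includes $r$, the score and Wald statistics, and their Asimov-based polynomial corrections. The test rejects when the statistic exceeds a fixed $z$, on which the statistic may also depend.

*For every $z$ there is a smooth statistic whose test has size $1-\Phi(z)+O(N^{-2})$ in every such model. No smooth statistic achieves $o(N^{-2})$ in all of them.*

Set $\epsilon=0$ and $Y_3=Y_4=\dots=0$. Near $(U,J)=(z,1)$, the boundary of the rejection region is a curve

$$U=u(J)=z+u_1(J-1)+\tfrac12u_2(J-1)^2+\cdots.$$

Consider the Gaussian experiment with $U$ shifted by $x$. Its acceptance probability is $\Phi\big((u(J)-x)/\sqrt J\big)$, up to an error smaller than any power of $J-1$. This holds because the polynomial is increasing in $U$ for $|U|\le|J-1|^{-\zeta}$, for some $\zeta>0$.

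The second derivative of this probability at $J=1$ is $\varphi(z-x)\,p(z-x)$, where

$$p(y)=u_2-u_1+\tfrac34y-y\big(u_1-\tfrac12y\big)^2. \tag{21}$$

By (11), the operator $D_1^n\mathcal L_2^2$ therefore contributes

$$a_n=(-1)^n(\varphi p)^{(n)}(z)$$

to the expansion of the acceptance probability.

For the lower bound, take the three pairs of Sec. 5 with $m=1$, built on one fully continuous model with one value of $\eta$. All six models have the same $K$. By (17), the sizes within pair $n$ differ by a nonzero multiple of $a_nN^{-1-n/2}$, plus terms of higher order.

If all three $a_n$ vanished, $p$ would have a triple zero at $z$. But $p''(z)=0$ forces $u_1=3z/4$, and then

$$p'(z)=\tfrac34+\tfrac3{16}z^2>0 .$$

The sizes in at least one pair thus differ by order $N^{-2}$ or more.

To attain this order, we let the critical value depend on the observed information, in the spirit of Welch's series [15]. Consider the statistic

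$$U-u_1(J-1)-\tfrac12(u_2+\epsilon u_4)(J-1)^2-u_3(J-1)Y_3-\sum_{i=1}^3c_i\epsilon^i .$$

By (8) and (10), its acceptance probability is

$$\Phi(z)+\sum_{i=1}^3k_i\epsilon^i+\tfrac12\epsilon^2\langle l_2^2\rangle(a_0+\epsilon a')+\tfrac12\epsilon^3\langle l_1l_2^2\rangle a_1+\epsilon^3\langle l_2l_3\rangle a''+O(\epsilon^4). \tag{22}$$

Here $k_i$, $a'$ and $a''$ depend only on $K$, $z$ and the chosen constants. We cancel the terms in turn.

1. Take $u_1=z-\frac12\sqrt{z^2+3}$, so that $p'(z)=0$. Choose $u_2$ so that $p(z)=0$. Then $a_0=a_1=0$.
2. The coefficient $a''$ is affine in $u_3$, with slope $-\varphi(z)$. Choose $u_3$ to cancel it.
3. Choose $c_1,u_4,c_2,c_3$, in that order, to cancel $k_1,a',k_2,k_3$. Each coefficient is affine in the corresponding constant with slope $\varphi(z)$, and does not involve constants chosen later.

Equation (22) is now $\Phi(z)+O(N^{-2})$, as required.

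The gain has a cost. Since $u_1\neq z/2$, this boundary would give a size that varies with $J$ in a Gaussian experiment, whereas that of $r$ does not.

## 7 Conclusions

For regular models and local alternatives, the Asimov likelihood determines the distribution of the profile likelihood ratio up to an error of order $N^{-1}$. Under the null the error is of order $N^{-3/2}$, or $N^{-2}$ for a two-sided test. Each further cumulant of the log-likelihood gains exactly one power of $N$. These orders are attained for smooth averages and, for continuous data, for distribution functions. The histograms (15) show that all of them are optimal.

The results concern a fixed model as $N\to\infty$, at specified true values of the nuisance parameters. They do not include the error made by substituting estimates for those values in a $p$-value.

The lower bounds apply to formulae intended for all regular models, and additional structure can remove them. If $\nu$ is known to be affine in all parameters, for example, each $l_\alpha$ is a multiple of a product of first derivatives, and $K$ fixes the whole expansion. Without such knowledge, greater accuracy for these statistics requires information that no number of Asimov fits can supply.
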